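\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\Plink}{P^{\mathrm{link}}}
\DeclareMathOperator{\BF}{BF}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\title{Exact Bayes Error Rates in Coalescent Models\\ for Any Number of Samples and Loci}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well two population size histories can be told apart depends on how many individuals and loci are sampled, and when. Johndrow and Palacios gave expressions for the success probability of the optimal classifier, based on coalescent times, for two individuals and for three individuals at a single locus. We give a closed form for every number $n$ of individuals and $J$ of independent loci. It has $O(J^2n^3)$ terms, and it extends to several epochs and arbitrary sampling dates. For two arbitrary histories we show that a locus with $n$ samples has between $3(n-1)/(n+1)$ and $n(n-1)/2$ times the error exponent of a pairwise locus, and that both constants are sharp. Three samples per locus therefore always give a better exponent per sequence than two. Three is the unique optimum when the histories agree for the first two coalescent units, as in the human out-of-Africa example. We also find the optimal use of ancient samples, and show that $J$ linked loci identify the true history precisely when $J/\log n\to\infty$.
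\end{abstract}

\section{Introduction}

Genealogies record the past size of a population, because lineages merge quickly when the population is small. This signal is used to date events such as the bottleneck that accompanied the human expansion out of Africa \cite{LD}. A study of such an event must divide its resources among individuals, loci and, when ancient DNA is available, sampling dates. A benchmark that does not depend on any estimator is the Bayes error rate for choosing between two candidate histories when the coalescent times are known exactly.

Kim, Mossel, R\'acz and Ross \cite{KMRR} bounded this error from below. Johndrow and Palacios \cite{JP} replaced the bounds by exact expressions. For histories that differ on one interval they treated $n=2$ individuals at $J$ independent loci, up to a distribution function evaluated by Monte Carlo, and $n=3$ individuals at one locus. The number of cases in their method grows exponentially with $n$, so they studied larger samples by simulation. They left open the effect of larger samples at linked loci.

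Our main result, Theorem \ref{thm:main}, is a closed form of polynomial size for all $n$ and $J$. It covers the settings of all five exact theorems of \cite{JP}. Section \ref{sec:other} extends it to several epochs and arbitrary sampling dates, and gives an integral formula for arbitrary histories. Section \ref{sec:design} determines the exact range of the exchange rate between individuals and loci and solves two design problems. Section \ref{sec:smc} treats large samples at linked loci. Section \ref{sec:compare} compares our results with earlier ones and says which tools are borrowed. All proofs are in the Appendix.

\section{Coalescent models}

A \emph{history} is a measurable function $N:[0,\infty)\to(0,\infty)$ such that $\Lambda(t)=\int_0^t du/N(u)$ is finite for every $t$ and tends to infinity. Time runs into the past. Let $A(t)$ be the number of lineages at time $t$ at one locus, and put $C_m=m(m-1)/2$. In the coalescent \cite{Kingman}, $A$ decreases by one at rate $C_{A(t)}/N(t)$. It increases at the sampling dates, which are fixed in advance. Unless we say otherwise, all $n\ge2$ sequences are sampled at time $0$. The coalescent times $x=(x_k)$ have density
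\begin{equation}\label{eq:lik}
f(x)=\prod_k\frac{C_{A(x_k-)}}{N(x_k)}\;\exp\Big\{-\int_0^\infty\frac{C_{A(t)}}{N(t)}\,dt\Big\}.
\end{equation}
Given these times, the law of the tree topology does not depend on $N$.

For $1\le r\le m$ define the polynomial
\begin{equation}\label{eq:g}
g_{m,r}(y)=\Big(\prod_{j=r+1}^mC_j\Big)\sum_{i=r}^m\frac{y^{C_i}}{\prod_{r\le j\le m,\ j\ne i}(C_j-C_i)}.
\end{equation}
Over a period with no new samples in which $\Lambda$ increases by $t\in[0,\infty]$, the probability of passing from $m$ to $r$ lineages is $g_{m,r}(e^{-t})$. This is the usual transition function of a pure death process \cite{Tavare}. We set $g_{0,0}=1$, and $g_{m,r}=0$ for all remaining pairs.

Loci are independent except in Section \ref{sec:smc}. There we use the sequentially Markov coalescents SMC \cite{MC} and SMC$'$ \cite{MW}, in which the labelled trees at consecutive loci form a Markov chain. The first tree is drawn from the coalescent. To obtain the next tree, choose a cut point uniformly on the branches below the root. A new lineage starts there and merges with each available lineage at rate $1/N(t)$. In SMC$'$ every lineage is available, including the one above the root. In SMC the old segment from the cut point to the node above it is not available. The new lineage then replaces that segment. If it merged with that segment, the tree is unchanged. For $n=2$ these are the chains studied in \cite{JP}.

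\section{Bayes error rates for any number of samples and loci}

Under hypothesis $H_i$ the history is $N_i$, and the two hypotheses are equally likely a priori. We write $\P_i$, $\E_i$, $f_i$, $\Lambda_i$ for the corresponding objects, and $\BF_{12}$ for the likelihood ratio of all the data. An optimal classifier chooses $H_2$ exactly when $\BF_{12}<1$. Its success probability is
\begin{equation}\label{eq:bayes}
\tfrac12+\tfrac12\big[\P_2(\BF_{12}<1)-\P_1(\BF_{12}<1)\big]=\tfrac12+\tfrac12\TV(\P_1,\P_2).
\end{equation}
We denote this number by $P_{n,J}$ when there are $J$ independent loci with $n$ samples each.

We begin with histories that differ by a constant factor on one window:
\begin{equation}\label{eq:hyp}
N_2(t)=c\,N_1(t)\quad\text{for }T\le t<T+S,\qquad N_2(t)=N_1(t)\quad\text{otherwise},
\end{equation}
where $0<c<1$, $T\ge0$ and $0<S\le\infty$. The history $N_1$ is arbitrary. Put
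\[
p=e^{-\Lambda_1(T)},\qquad \tau=\Lambda_1(T+S)-\Lambda_1(T),\qquad \kappa=\frac{c\log(1/c)}{1-c}.
\]
Let $K$ be the number of coalescences in the window, summed over loci, and let
\[
W=\sum_{j=1}^J\int_T^{T+S}\frac{C_{A_j(t)}}{N_1(t)}\,dt,
\]
where $A_j$ counts lineages at locus $j$. By \eqref{eq:lik},
\begin{equation}\label{eq:bf}
\log\BF_{12}=K\log c+(c^{-1}-1)W=(c^{-1}-1)(W-\kappa K).
\end{equation}
The joint law of $K$ and $W$ can be read from one polynomial. Define $G_n$ and the coefficients $\alpha_{k,l}$ by
\begin{equation}\label{eq:G}
G_n(x,y)=\sum_{m=1}^ng_{n,m}(p)\sum_{r=1}^mx^{m-r}g_{m,r}(y),\qquad G_n(x,y)^J=\sum_{k,l}\alpha_{k,l}\,x^ky^l .
\end{equation}
For $k\ge1$ let $F_k(w)=1-e^{-w}\sum_{i<k}w^i/i!$ if $w>0$, and $F_k(w)=0$ otherwise. This is the $\mathrm{Gamma}(k,1)$ distribution function.

\begin{theorem}\label{thm:main}
For the hypotheses \eqref{eq:hyp}, every $n\ge2$ and every $J\ge1$,
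\begin{equation}\label{eq:main}
P_{n,J}=\frac12+\frac12\sum_{k=1}^{J(n-1)}\sum_{l=0}^{JC_n}\alpha_{k,l}\Big[e^{-l\tau/c}F_k\Big(\frac{k\kappa-l\tau}{c}\Big)-e^{-l\tau}F_k(k\kappa-l\tau)\Big].
\end{equation}
More generally, with $\theta_1=1$ and $\theta_2=1/c$, for all $k\ge1$ and real $w$,
\begin{equation}\label{eq:law}
\P_i(K=k,\ W\le w)=\sum_l\alpha_{k,l}\,e^{-\theta_il\tau}F_k\big(\theta_i(w-l\tau)\big).
\end{equation}
When $S=\infty$, only the terms with $l=0$ are kept, and $l\tau$ is read as $0$.
\end{theorem}

The sum \eqref{eq:main} has $O(J^2n^3)$ terms. Since $G_n$ has at most $n^2$ monomials, repeated multiplication gives all the coefficients in $O(J^3n^5)$ arithmetic operations. They depend only on $n$, $J$ and $p$, so one table serves every $c$ and $S$. They have both signs, and large cases call for extended precision.

For three samples the formula can be written on one line.

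\begin{corollary}\label{cor:three}
Let $\Delta(w)=e^{-w}-e^{-w/c}$ and $\Psi(w)=\Delta(w\wedge2\kappa)-(w\wedge2\kappa)\Delta'(2\kappa)$. Then $P_{2,1}=\frac12+\frac p2\Delta(\tau\wedge\kappa)$ and
\[
P_{3,1}=\frac12+\frac34(p-2p^3)\Delta(\tau\wedge\kappa)+\frac{p^3}4\big[3\Delta(3\tau\wedge\kappa)+3\Psi(\tau)-\Psi(3\tau)\big].
\]
\end{corollary}

\section{Other histories and sampling schemes}\label{sec:other}

We next allow several epochs, and a different sampling scheme at each locus. Let $0=t_0<\dots<t_D<t_{D+1}=\infty$ include all sampling dates, and suppose that $N_2=c_eN_1$ on $[t_e,t_{e+1})$ for constants $c_e>0$. Any two piecewise constant histories with finitely many pieces are of this form. Put $\tau_e=\Lambda_1(t_{e+1})-\Lambda_1(t_e)$, $\theta_{1,e}=1$ and $\theta_{2,e}=1/c_e$.

Let $n_{j,e}$ be the number of sequences of locus $j$ dated $t_e$. With $r_{-1}=0$, $m_e=r_{e-1}+n_{j,e}$ and $y_D=0$, define
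\[
G^{(j)}(\mathbf x,\mathbf y)=\sum_{r_0,\dots,r_D}\prod_{e=0}^Dx_e^{m_e-r_e}g_{m_e,r_e}(y_e),\qquad
\prod_{j=1}^JG^{(j)}(\mathbf x,\mathbf y)=\sum_{\mathbf k,\mathbf l}\alpha_{\mathbf k,\mathbf l}\,\mathbf x^{\mathbf k}\mathbf y^{\mathbf l}.
\]
Here $l_D=0$, and $l_D\tau_D$ is read as $0$.

\begin{theorem}\label{thm:epochs}
In this setting the optimal success probability is
\[
\frac12+\frac12\sum_{\mathbf k,\mathbf l}\alpha_{\mathbf k,\mathbf l}\big[U_2(\mathbf k,\mathbf l)-U_1(\mathbf k,\mathbf l)\big],
\]
where, for independent $Z_e\sim\mathrm{Gamma}(k_e,1)$, with $Z_e=0$ if $k_e=0$,
\[
U_i(\mathbf k,\mathbf l)=e^{-\sum_e\theta_{i,e}l_e\tau_e}\;\P\Big(\sum_e\Big[k_e\log c_e+(c_e^{-1}-1)\Big(l_e\tau_e+\frac{Z_e}{\theta_{i,e}}\Big)\Big]<0\Big).
\]
If every locus has at most $n$ sequences, there are at most $(Jn)^{D+1}(JC_n+1)^D$ terms.
\end{theorem}

A linear combination of the $Z_e$ has a rational characteristic function, so partial fractions express each $U_i$ through polynomials and exponentials.

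For histories with no common structure, the finite sum becomes an integral. We return to sampling at time $0$. For complex $s$ with $0\le\operatorname{Re}s\le1$, put $u=N_1^{-s}N_2^{s-1}$ and $v=s/N_1+(1-s)/N_2$, and define
\begin{equation}\label{eq:rho}
\rho_1(s,t)=1,\qquad\rho_m(s,t)=\int_t^\infty C_m\,u(x)\,\rho_{m-1}(s,x)\,e^{-C_m\int_t^xv}\,dx\quad(m\ge2).
\end{equation}

\begin{theorem}\label{thm:integral}
For any two histories, $\rho_n(s,0)=\int f_1^sf_2^{1-s}$, and
\[
P_{n,J}=1-\frac1\pi\int_{-\infty}^\infty\frac{\rho_n(\frac12+\mathrm i\omega,0)^J}{1+4\omega^2}\,d\omega .
\]
\end{theorem}

\section{More samples or more loci}\label{sec:design}

In this section $N_1$ and $N_2$ differ on a set of positive measure. By Chernoff's theorem \cite{Chernoff}, the error exponent of a locus with $n$ samples is
\begin{equation}\label{eq:chernoff}
I_n:=\lim_{J\to\infty}-\frac1J\log(1-P_{n,J})=\max_{0\le s\le1}\{-\log\rho_n(s,0)\}\in(0,\infty).
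\end{equation}
As the target error tends to zero, $I_n/I_m$ is therefore the number of loci with $m$ samples that one locus with $n$ samples replaces. We determine the range of this ratio over all pairs of histories. Put
\[
\gamma_n=\frac{3(n-1)}{n+1}=\prod_{m=3}^n\frac{C_m}{C_m-1}.
\]

\begin{theorem}\label{thm:exchange}
For any two such histories and all $2\le m<n$,
\[
\frac{\gamma_n}{\gamma_m}<\frac{I_n}{I_m}<\frac{C_n}{C_m}.
\]
In particular, $3(n-1)/(n+1)<I_n/I_2<n(n-1)/2$ for $n\ge3$. Neither bound can be improved, even among hypotheses \eqref{eq:hyp} with constant $N_1$.
\end{theorem}

The upper bound is approached by a short event adjacent to the sampling time, and the lower bound by a short event in the remote past.

Suppose the cost of a study is the total number $nJ$ of sequences. The figure of merit is then $I_n/n$.

\begin{theorem}\label{thm:triples}
For any two such histories, $I_3/3>I_2/2$. If in addition $N_1=N_2$ on $[0,T)$ and $\Lambda_1(T)\ge2$, then
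\[
\frac{I_3}3>\frac{I_2}2>\frac{I_n}n\qquad\text{for every }n\ge4,
\]
whatever the two histories do beyond $T$.
\end{theorem}

Some condition on $T$ is needed for the second part. If $N_2=cN_1$ everywhere, then \eqref{eq:rho} gives $I_n=(n-1)I_2$, and $I_n/n$ increases with $n$.

\subsection{The out-of-Africa bottleneck}

In the example of \cite{KMRR,JP}, the two human histories agree back to about $102$ thousand years ago, where $\Lambda_1(T)=2.24$. Theorem \ref{thm:triples} applies, so three sequences per locus give the best exponent per sequence for every duration and depth of the disputed part of the bottleneck. Its proof also gives
\begin{equation}\label{eq:ooa}
2.45<I_{10}/I_2<2.82,\qquad I_n/I_2<3.7\quad\text{for all }n.
\end{equation}
Thus a genealogy of arbitrarily many living people is worth fewer than four pairwise loci. The first range is consistent with the simulations in \cite{JP}, where $20$ loci with $n=10$ performed like $50$ loci with $n=2$.

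\subsection{Ancient samples}

Johndrow and Palacios suggested that the best date at which to sample is the recent end $T$ of the window. This is true in a strong sense and for every finite budget. It also reverses the preference for many small samples.

\begin{theorem}\label{thm:ancient}
Assume \eqref{eq:hyp}. Take any design with independent loci carrying $n_1,\dots,n_J\ge1$ sequences of arbitrary dates, and let $M\ge2$ satisfy $\sum_j(n_j-1)\le M-1$. The data of this design can be simulated exactly, without knowing which hypothesis holds, from one genealogy of $M$ sequences all dated $T$.

In particular, the largest success probability attainable with $M$ sequences is \eqref{eq:main} with $n=M$, $J=1$ and $p=1$.
\end{theorem}

This is dominance in the sense of Blackwell \cite{Blackwell}, so the same design is optimal for every prior and every loss function.

\section{Large samples in the sequentially Markov coalescent}\label{sec:smc}

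Let $\Plink_{n,J}$ be the optimal success probability given $J$ consecutive trees with $n$ leaves, separated by $J-1$ recombination events. For $n=2$, the simulations in \cite{JP} found linked loci to be about as useful as independent ones. This does not persist for large $n$.

\begin{theorem}\label{thm:smc}
Assume \eqref{eq:hyp} with $T>0$, $S<\infty$, and $N_1$ bounded away from $0$ and $\infty$. Then $\sup_nP_{n,1}<1$. Under both SMC and SMC$'$ there is a constant $B$, depending only on the two histories, such that
\[
P_{n,1}\le\Plink_{n,J}\le P_{n,1}+\frac{BJ}{\log n}\qquad(n\ge2,\ J\ge1).
\]
Along any sequence of pairs $(n,J)$, we have $\Plink_{n,J}\to1$ if and only if $J/\log n\to\infty$.
\end{theorem}

It follows that, for every sufficiently large fixed $J$, two individuals do strictly better than a very large sample. The reason is that a large tree has most of its length near the tips, so most recombination events are resolved before time $T$. The comparison holds the number of recombination events fixed, as in \cite{JP}. For larger $n$ these events span a shorter piece of chromosome.

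\section{Comparison with earlier results}\label{sec:compare}

Theorem numbers from \cite{JP} refer to the arXiv version listed in the references. There the population size on the window is $aN_0$ or $bN_0$. For $a>b$, their parameters and threshold $\delta$ correspond to
\[
c=b/a,\qquad\tau=S/(aN_0),\qquad\kappa=\delta/(aN_0).
\]
The first formula of Corollary \ref{cor:three} is their Theorem 3.1. With $G_2=1-p+py+px(1-y)$, formula \eqref{eq:main} evaluates the probability in their Theorem 3.2 without Monte Carlo. With $T=0$ and $S=\infty$ it reduces to $\frac12+\frac12[F_k(k\kappa/c)-F_k(k\kappa)]$, where $k=J(n-1)$. For $n=2$ this gives their Theorems 7.1 and 7.2.

Our $P_{3,1}$ agrees with their Theorem 5.1 for $2\delta/3<S<2\delta$ and corrects the printed expression in the other two ranges. For a direct check, take $T=0$ and $3S<\delta$. The Bayes rule then chooses $H_2$ exactly when some coalescence falls in the window. It succeeds with probability $\frac12+\frac12\Delta(3\tau)$, whereas the printed expression gives $\frac12+\frac34\Delta(3\tau)$.

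Kim et al.\ \cite{KMRR} computed Hellinger distances for pairs under window hypotheses, and for $n$ samples from two constant populations. Theorem \ref{thm:exchange} compares all sample sizes for arbitrary histories. Its constant $\gamma_n$ is familiar from the tail of the time to the most recent common ancestor \cite{Tavare}.

Several of our tools are known. Inverting a Laplace transform into a signed sum of shifted gamma laws is a technique from life testing that goes back to Bartholomew \cite{Bartholomew}. Given $A(T)$, the coalescences of a single locus in the window form, after a time change, a progressively hybrid censored exponential sample. Exact distributions for such samples are given in \cite{CCB,CB}. Theorems \ref{thm:main} and \ref{thm:epochs} combine this technique with a generating polynomial that accounts for the random lineage counts, the loci and the epochs. The Fourier step in Theorem \ref{thm:integral} is standard. The reversibility used for Theorem \ref{thm:smc} is recorded for $n=2$ and constant size by Terhorst \cite{Terhorst}; we verify the version we need.

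\section{Discussion}

Pluzhnikov and Donnelly \cite{PD} and Felsenstein \cite{Fels} studied the balance between individuals and loci when estimating a constant population size from sequences, and favoured many loci with modest samples. Parag and Pybus \cite{PP} derived designs for piecewise constant histories from Fisher information. For testing with known genealogies, the answer depends on how far the event lies from the samples. If it lies two or more coalescent units away, three sequences per locus maximize the error exponent per sequence. If a window of the form \eqref{eq:hyp} can be sampled at its recent end, one large genealogy is best.

Sequence data are a noisy function of the genealogies, so our success probabilities are upper bounds on what sequences can achieve. The ranking of designs need not carry over to sequence data. Theorems \ref{thm:exchange} and \ref{thm:triples} compare exponents and do not order the error rates at every finite $J$. For linked loci we have found the threshold for consistency, but not an exact formula.

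\appendix

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:three}}

For $\theta>0$, let $\P^\theta$ be the law of the data when the history is $N_1/\theta$ on the window and $N_1$ elsewhere. Thus $\P_i=\P^{\theta_i}$. By \eqref{eq:lik}, $d\P^\theta/d\P^1=\theta^Ke^{-(\theta-1)W}$. Hence, for $\lambda\ge0$,
\begin{equation}\label{eq:tilt}
\E^\theta[e^{-\lambda W};K=k]=\theta^k\,\E^1[e^{-(\theta+\lambda-1)W};K=k]=\Big(\frac\theta{\theta+\lambda}\Big)^k\,\P^{\theta+\lambda}(K=k).
\end{equation}
Under $\P^\theta$, a locus enters the window with $m$ lineages and leaves it with $r$ with probability $g_{n,m}(p)g_{m,r}(e^{-\theta\tau})$. It then contributes $m-r$ to $K$. By independence, $\E^\theta x^K=G_n(x,e^{-\theta\tau})^J$, so
\[
\P^\theta(K=k)=\sum_l\alpha_{k,l}\,e^{-\theta l\tau}\qquad\text{for every }\theta>0.
\]
When $\tau=\infty$ only $l=0$ remains. Substituting in \eqref{eq:tilt} gives
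\[
\E^\theta[e^{-\lambda W};K=k]=\sum_l\alpha_{k,l}\,e^{-\theta l\tau}\cdot e^{-\lambda l\tau}\Big(\frac\theta{\theta+\lambda}\Big)^k .
\]
The factor after the dot is the Laplace transform of $l\tau+Z/\theta$, where $Z\sim\mathrm{Gamma}(k,1)$. A finite signed measure on $[0,\infty)$ is determined by its Laplace transform, and \eqref{eq:law} follows.

By \eqref{eq:bf}, $\BF_{12}<1$ exactly when $W<\kappa K$. This is impossible for $K=0$, and \eqref{eq:law} is continuous in $w$ for $k\ge1$. Summing \eqref{eq:law} at $w=k\kappa$ and using \eqref{eq:bayes} proves \eqref{eq:main}.

For the corollary, we have $G_2=1-p+p[y+x(1-y)]$ and
\[
G_3=g_{3,1}(p)+\tfrac32(p-p^3)[y+x(1-y)]+p^3\big[y^3+\tfrac32x(y-y^3)+x^2(1-\tfrac32y+\tfrac12y^3)\big].
\]
The bracket in \eqref{eq:main} equals $\Delta(\kappa)-\Delta(l\tau\wedge\kappa)$ for $k=1$, and $\Psi(2\kappa)-\Psi(l\tau)$ for $k=2$. Collecting terms gives both formulas. \qed

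\section{Proof of Theorem \ref{thm:epochs}}

Define $K_e$ and $W_e$ as before, with $[t_e,t_{e+1})$ in place of the window. For a vector $\theta$ with positive entries, let $\P^\theta$ correspond to the history $N_1/\theta_e$ on epoch $e$. By \eqref{eq:lik}, $d\P^\theta/d\P_1=\prod_e\theta_e^{K_e}e^{-(\theta_e-1)W_e}$. In particular,
\[
\log\BF_{12}=\sum_e\big[K_e\log c_e+(c_e^{-1}-1)W_e\big].
\]
The Markov property at $t_1,\dots,t_D$ and the independence of loci give
\[
\P^\theta(\mathbf K=\mathbf k)=\sum_{\mathbf l}\alpha_{\mathbf k,\mathbf l}\,e^{-\sum_e\theta_el_e\tau_e}.
\]
The change of measure in \eqref{eq:tilt}, applied in each coordinate, now gives for all $\lambda_e\ge0$
\[
\E^\theta\big[e^{-\sum_e\lambda_eW_e};\mathbf K=\mathbf k\big]=\sum_{\mathbf l}\alpha_{\mathbf k,\mathbf l}\,e^{-\sum_e\theta_el_e\tau_e}\prod_ee^{-\lambda_el_e\tau_e}\Big(\frac{\theta_e}{\theta_e+\lambda_e}\Big)^{k_e}.
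\]
The product is the Laplace transform of the vector $(l_e\tau_e+Z_e/\theta_e)_e$. By uniqueness of multivariate Laplace transforms, $\P_i(\BF_{12}<1)=\sum_{\mathbf k,\mathbf l}\alpha_{\mathbf k,\mathbf l}U_i(\mathbf k,\mathbf l)$, and \eqref{eq:bayes} gives the formula. The count follows from $k_e\le J(n-1)$, $l_e\le JC_n$ and $l_D=0$. \qed

\section{Proof of Theorem \ref{thm:integral}}

Order the coalescent times as $0=x_n<x_{n-1}<\dots<x_1$. By \eqref{eq:lik},
\[
f_1^sf_2^{1-s}=\prod_{m=2}^nC_m\,u(x_{m-1})\exp\Big\{-C_m\int_{x_m}^{x_{m-1}}v\Big\}.
\]
This is absolutely integrable by H\"older's inequality. Integrating out $x_1,x_2,\dots$ in turn gives $\rho_n(s,0)$.

Let $\bar f_i$ be the joint density of the $J$ loci and $\ell=\log(\bar f_1/\bar f_2)$. Then
\[
1-P_{n,J}=\frac12\int\bar f_1\wedge\bar f_2=\frac12\int\sqrt{\bar f_1\bar f_2}\;e^{-|\ell|/2},\qquad e^{-|\ell|/2}=\frac2\pi\int_{-\infty}^\infty\frac{e^{\mathrm i\omega\ell}}{1+4\omega^2}\,d\omega .
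\]
Since $\int\sqrt{\bar f_1\bar f_2}\,e^{\mathrm i\omega\ell}=\rho_n(\frac12+\mathrm i\omega,0)^J$, Fubini's theorem completes the proof. \qed

\section{Proof of Theorem \ref{thm:exchange}}

Fix a real $s\in(0,1)$ and write $\rho_m(t)$ for $\rho_m(s,t)$. The weighted arithmetic--geometric mean inequality gives $0<u\le v$, with $u<v$ wherever $N_1\ne N_2$. Also $\int_t^\infty v=\infty$. By \eqref{eq:rho} and induction, $0<\rho_m\le1$, and $\rho_m(0)<1$ for $m\ge2$. For $m\ge2$ the function $\rho_m$ is locally absolutely continuous, with
\[
\rho_m'=C_m(v\rho_m-u\rho_{m-1})\quad\text{a.e.}
\]
We prove by induction on $m\ge2$ that, at every $t$,
\begin{equation}\label{eq:induct}
\rho_m^{\,1-1/C_m}\le\rho_{m-1}\le\rho_m^{\,1-2/m},
\end{equation}
and that both inequalities are strict at $t=0$ when $m\ge3$. For $m=2$ all three terms equal $1$.

Let $m\ge3$, $r=\rho_{m-1}$ and $q>1$. Integrate the derivative of $r(x)^qe^{-C_m\int_t^xv}$ over $[t,X]$, let $X\to\infty$, and subtract \eqref{eq:rho}. The boundary term at $X$ tends to zero, so
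\begin{equation}\label{eq:compare}
r(t)^q-\rho_m(t)=\lim_{X\to\infty}\int_t^Xr(x)^q\,D_q(x)\,e^{-C_m\int_t^xv}\,dx,
\end{equation}
where
\[
D_q=C_m\big(v-ur^{1-q}\big)-qC_{m-1}\big(v-u\rho_{m-2}/r\big).
\]

\emph{The left inequality.} Take $q=C_m/(C_m-1)$. For $z>0$ put
\[
\psi(z)=z\big(v-ur^{-1/z}\big)=z(v-u)-u\,z\big(r^{-1/z}-1\big).
\]
The function $z(r^{-1/z}-1)=\sum_{j\ge1}(-\log r)^jz^{1-j}/j!$ is nonincreasing in $z$. By the induction hypothesis, $\rho_{m-2}/r\ge r^{-1/C_{m-1}}$. Since $C_m-1-C_{m-1}=m-2$, we obtain
\[
D_q\ge q\big[\psi(C_m-1)-\psi(C_{m-1})\big]\ge q(m-2)(v-u)\ge0 .
\]
By \eqref{eq:compare}, $\rho_m\le r^q$, which is the left inequality. It is strict at $t=0$ because $v>u$ on a set of positive measure.

\emph{The right inequality.} Take $q=C_m/C_{m-1}=m/(m-2)$. By the induction hypothesis,
\[
D_q=C_mu\big(\rho_{m-2}/r-r^{1-q}\big)\le C_mu\big(r^{-2/(m-1)}-r^{-2/(m-2)}\big)\le0 .
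\]
Hence $\rho_m\ge r^q$, which is the right inequality. It is strict at $t=0$ because $r<1$ near $0$. This completes the induction.

For $m\ge3$ and $0<s<1$, we have shown that $\log\rho_m(s,0)/\log\rho_{m-1}(s,0)$ lies strictly between $C_m/(C_m-1)$ and $C_m/C_{m-1}$. Each function $-\log\rho_j(\cdot,0)$, $j\ge2$, is continuous on $[0,1]$, zero at the endpoints and positive inside. Its maximum is therefore attained inside. Evaluating the lower bound at a maximizer for $m-1$, and the upper bound at a maximizer for $m$, gives
\[
\frac{C_m}{C_m-1}<\frac{I_m}{I_{m-1}}<\frac{C_m}{C_{m-1}}.
\]
Multiplying these inequalities proves the bounds.

\emph{Sharpness.} Take $N_1\equiv1$ in \eqref{eq:hyp}, fix $c$ and $T$, and let $S\to0$. With $\theta=s+(1-s)/c$ and $\P^\theta$ as in Appendix A for a single locus, \eqref{eq:lik} gives $\rho_n(s,0)=\E^\theta(c^{s-1}/\theta)^K$. Uniformly in $s\in[0,1]$, we have $\P^\theta(K=1)=\theta S\,\E C_{A(T)}+O(S^2)$ and $\P^\theta(K\ge2)=O(S^2)$. Therefore
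\[
\frac{I_n}S\longrightarrow\E C_{A(T)}\;\max_{0\le s\le1}\Big(s+\frac{1-s}c-c^{s-1}\Big).
\]
The maximum is positive and does not depend on $n$. If $T=0$, then $\E C_{A(T)}=C_n$. As $T\to\infty$, \eqref{eq:g} gives $\E C_{A(T)}=\gamma_np+O(p^3)$. So $I_n/I_m$ comes arbitrarily close to both bounds. \qed

\section{Proof of Theorem \ref{thm:triples} and of \eqref{eq:ooa}}

Theorem \ref{thm:exchange} gives $I_3/I_2>3/2$ and $I_{10}/I_2>27/11>2.45$. It remains to prove the upper bounds.

Fix $s\in(0,1)$ and put $x=p(1-\rho_2(T))\in(0,p]$. Since $N_1=N_2$ on $[0,T)$, the Markov property gives $\rho_n(0)=\E\rho_{A(T)}(T)$. In particular $\rho_2(0)=1-x$. By \eqref{eq:induct} and Bernoulli's inequality, $\rho_m(T)\ge\rho_2(T)^{C_m}\ge1-C_mx/p$. Hence
\[
\rho_n(0)\ge1-b_nx,\qquad b_n:=\E C_{A(T)}/p .
\]
For $z\ge1$ the function $\phi_z(x)=(1-(1-x)^z)/x$ is nonincreasing, by concavity of its numerator. If $p\le\bar p$ and $b_n<\phi_z(\bar p)$, it follows that $\rho_n(0)>\rho_2(0)^z$ for every $s\in(0,1)$, and so $I_n<zI_2$.

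The mean number of ancestors is \cite{Tavare}
\[
\E A(T)=\sum_{i=1}^n(2i-1)\,p^{C_i}\prod_{j=1}^{i-1}\frac{n-j}{n+j}.
\]
Its derivative with respect to $\Lambda_1(T)$ is $-\E C_{A(T)}$. For $p\le0.136$ we have $\sum_{i\ge4}(2i-1)C_ip^{C_i-1}=42p^5+90p^9+\dots<0.002$, so
\[
b_n=\sum_{i=2}^n(2i-1)C_i\,p^{C_i-1}\prod_{j=1}^{i-1}\frac{n-j}{n+j}\le\frac{n-1}{n+1}\Big(3+15p^2\,\frac{n-2}{n+2}+0.002\Big).
\]
Now $e^{-2}<0.136$ and $e^{-2.24}<0.107$, and substitution gives the following bounds.
\[
\begin{array}{c|c|c|c|c}
\bar p&n&z&b_n\text{ is below}&\phi_z(\bar p)\text{ is above}\\\hline
0.136&4&2&1.857&1.863\\
0.136&5&5/2&2.19&2.25\\
0.136&6,7,8&3&2.56&2.61\\
0.136&n\ge9&9/2&3.28&3.54\\\hline
0.107&10&2.82&2.551&2.553\\
0.107&\text{all}&3.7&3.18&3.19
\end{array}
\]
In the first four rows $z\le n/2$, which proves the theorem. The last two rows prove \eqref{eq:ooa}. \qed

\section{Proof of Theorem \ref{thm:ancient}}

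Measure time in the window by $\sigma=\Lambda_1(t)-\Lambda_1(T)\in[0,\tau)$. Under $H_i$ each pair of lineages at a locus then merges at rate $\theta_i$. Let $E_1,\dots,E_{M-1}$ be independent exponential variables of rate $\theta_i$, and put
\[
\sigma_k=\sum_{j=1}^kE_j/C_{M-j+1}.
\]
The coalescent times in the window of $M$ sequences dated $T$ can be realized as those $\sigma_k$ that are smaller than $\tau$. If there are $K^*$ of them, this genealogy reveals $E_1,\dots,E_{K^*}$.

We build the other design from the same variables. Up to time $T$, simulate it independently with the common history. In the window let $R(\sigma)=\sum_jC_{A_j(\sigma)}$, adding new samples at their dates. With $\sigma'_0=0$, let the $k$th coalescence in the window occur at the first time $\sigma_k'<\tau$ at which
\[
\int_{\sigma'_{k-1}}^{\sigma'_k}R(\sigma)\,d\sigma=E_k,
\]
if there is such a time. Assign it to a uniformly chosen pair among the $R(\sigma_k'-)$ eligible pairs. Beyond $T+S$, continue with the common history. This has the correct law under each hypothesis, and the hypothesis enters only through the $E_k$.

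After $k-1$ coalescences in the window, $\sum_j(A_j-1)_+\le M-k$. The function $z\mapsto C_{z+1}$ is increasing and superadditive on the nonnegative integers, so $R\le C_{M-k+1}$ until the next coalescence. Thus there are at most $M-1$ coalescences, and $\sigma_k'\ge\sigma_k$ whenever $\sigma'_k$ exists. In particular there are at most $K^*$. The output is therefore unchanged if every $E_k$ with $k>K^*$ is replaced by $\infty$. So the output is a function of the single genealogy and of independent randomness whose law does not depend on the hypothesis.

Every design with $M$ sequences satisfies the condition of the theorem. The success probability of the single genealogy is given by Theorem \ref{thm:main} after moving the origin of time to $T$. \qed

\section{Proof of Theorem \ref{thm:smc}}

Choose constants with $0<N_-\le N_1,N_2\le N_+$. The letter $B$ denotes constants that depend only on the two histories and may change from line to line. Under $H_i$, let $\pi_i$ be the law of the first tree and $Q_i$ the transition kernel of $\cT_1,\dots,\cT_J$. A tree has total length $L$ and height $h$, and $A(t)=1$ for $t\ge h$. The number of lineages available to the new lineage at time $t$ lies between $(A(t)-1)\vee1$ and $A(t)$.

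\emph{Step 1: estimates under $\pi_i$.} Let $L_0$ be the tree length in the time scale $\Lambda_i$, so that $N_-L_0\le L\le N_+L_0$. It is a sum of independent exponential variables with means $2/j$, $1\le j<n$. Its mean is at least $2\log n$ and its variance is less than $7$. Hence
\begin{equation}\label{eq:length}
\E_iL\ge2N_-\log n,\qquad\E_iL^2\le B\log^2n,\qquad\pi_i(L<N_-\log n)\le7/\log^2n .
\end{equation}
Since also $L>0$ for each fixed $n$, the quantity $\zeta(\eta)=\sup_{n,i}\pi_i(L<\eta\log n)$ tends to $0$ as $\eta\to0$.

In the time scale $\Lambda_i$, the derivative of $\E_iA$ is $-\E_iC_A\le-(\E_iA-1)^2/2$, and the mean height is less than $2$. The height is also at least the coalescent time of a fixed pair. These facts give
\begin{equation}\label{eq:tight}
\E_iA(t)\le1+2N_+/t,\qquad\E_ih\le2N_+,\qquad\pi_i(h<t)\le t/N_- .
\end{equation}

\emph{Step 2: the law $\pi_i^*=L\pi_i/\E_iL$ is invariant for $Q_i$.} Cut a tree at height $u$ and delete the segment from there to the node above, at height $x$. Call the remainder $\cR$. It has $A'=A-\mathbf 1_{[u,x)}$ lineages. A tree with a cut point is equivalent to $\cR$ together with an attachment point on $\cR$ above height $u$.

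A labelled tree has density $\prod_kN_i(x_k)^{-1}\exp(-\int C_A/N_i)$, and $C_A=C_{A'}+A'\mathbf 1_{[u,x)}$. Under $\pi_i^*$ with a uniform cut point the factors $L$ cancel, so the joint density of $\cR$ and the attachment point has the form
\[
w(\cR)\,a_\cR(x),\qquad a_\cR(x)=\frac1{N_i(x)}\exp\Big\{-\int_u^x\frac{A'}{N_i}\Big\}.
\]
The new lineage attaches to a given lineage of $\cR$ at height $y$ with density $a_\cR(y)$ in SMC. In SMC$'$ the density is $a_\cR(y)\exp(-\int_u^{x\wedge y}1/N_i)$, and the remaining mass leaves the tree unchanged. In both cases the joint density is symmetric in the old and new attachment points. So $Q_i$ is reversible with respect to $\pi_i^*$.

Write $\E_i^*$ for expectation when the chain starts from $\pi_i^*$. Let $Y\in[0,1]$ be a function of the chain and $\eta>0$. Splitting according to the length of the first tree gives
\begin{equation}\label{eq:transfer}
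\E_iY\le\pi_i(L<\eta\log n)+(B/\eta)\,\E_i^*Y .
\end{equation}

\emph{Step 3: few new lineages reach the window.} For $u<h$ we have $A(u)\le2N_+(A(u)-1)/N_i(u)$. So for every tree and every $z>0$,
\begin{equation}\label{eq:flux}
\int_0^{z\wedge h}A(u)\exp\Big\{-\int_u^z\frac{A-1}{N_i}\Big\}\,du\le2N_+ ,
\end{equation}
because the integrand is at most $2N_+$ times the derivative of the exponential.

Let $\varphi(\cT)$ be the probability that the new lineage merges at or beyond time $T$. It is the same under both hypotheses. By \eqref{eq:flux}, $L\varphi\le2N_++L_T$, where $L_T$ is the branch length above $T$. By \eqref{eq:tight}, $\E_iL_T\le2N_+\E_i[A(T)-1]\le B$. Thus $\int\varphi\,d\pi_i^*\le B/\log n$. Invariance, \eqref{eq:length} and \eqref{eq:transfer} with $\eta=N_-$ now give
\begin{equation}\label{eq:rare}
\E_i\varphi(\cT_k)\le B/\log n\qquad\text{for every }k.
\end{equation}

\emph{Step 4: the two-sided bound and necessity.} The first tree is part of the data, so $\Plink_{n,J}\ge P_{n,1}$. From a common tree, the two transitions can be coupled to agree unless the new lineage merges at or beyond $T$. Couple the first trees optimally and then proceed step by step. This gives
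\[
\TV(\P_1,\P_2)\le\TV(\pi_1,\pi_2)+\sum_{k<J}\E_1\varphi(\cT_k).
\]
The upper bound follows from \eqref{eq:bayes} and \eqref{eq:rare}.

Put $d=c^{-1}-1+\log c$. Under $H_1$, the variable $W$ in \eqref{eq:bf} is the integrated intensity of the count $K$, so $\E_1W=\E_1K$. For one tree this gives $\KL(\pi_1\|\pi_2)=d\,\E_1K\le d\,\E_1[A(T)-1]\le B$. The same calculation applies to the new lineage once its cut point and merging point are revealed. Revealing them cannot decrease the divergence, so $\KL(Q_1(\cT,\cdot)\|Q_2(\cT,\cdot))\le d\,\varphi(\cT)$. By the chain rule and \eqref{eq:rare},
\[
\KL(\P_1\|\P_2)\le B(1+J/\log n).
\]
The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsybakov} states that $1-\TV\ge\frac12e^{-\KL}$. It gives $\sup_nP_{n,1}<1$, and it shows that $\Plink_{n,J}\to1$ forces $J/\log n\to\infty$.

\emph{Step 5: sufficiency.} Let $\varepsilon\in(0,1)$ satisfy $2\varepsilon\le T$ and $T+S\le1/\varepsilon$. Call a tree \emph{good} if
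\[
2\varepsilon\le h\le1/\varepsilon,\qquad A(\varepsilon)\le\varepsilon^{-2},\qquad L\le\varepsilon^{-1}\log n,
\]
and \emph{bad} otherwise. By Step 1 and Markov's inequality, $\pi_i(\text{bad})\le B\varepsilon$. By Cauchy--Schwarz and \eqref{eq:length}, $\pi_i^*(\text{bad})\le B\varepsilon^{1/2}$. Let $\Omega$ be the event that at least half of $\cT_1,\dots,\cT_{J-1}$ are good. Invariance, Markov's inequality and \eqref{eq:transfer} with $\eta=\varepsilon^{1/4}$ give
\begin{equation}\label{eq:omega}
\P_i(\Omega^c)\le\zeta(\varepsilon^{1/4})+B\varepsilon^{1/4},
\end{equation}
uniformly in $n$ and $J$.

Fix a good tree and put $z=h\vee(T+S)$. Let $q_i$ be the probability under $H_i$ that the next tree is taller than $z$. This happens exactly when the new lineage survives beyond $z$. By \eqref{eq:flux}, $q_1\le2N_+/L$.

For every cut point, survival is no more likely under $H_2$ than under $H_1$. The cut points with heights in $[\varepsilon,2\varepsilon]$ have total length at least $\varepsilon$. From each of them the survival probability under $H_1$ is at least $\exp(-\varepsilon^{-3}/N_-)$. Under $H_2$ it is multiplied by a factor at most $e^{-(1/c-1)\tau}<1$, since at least one lineage is available throughout the window. Hence $q_1-q_2\ge\beta/L$, where $\beta>0$ depends only on $\varepsilon$ and the histories.

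Let $\mathcal H(\cT)=\int\sqrt{dQ_1(\cT,\cdot)\,dQ_2(\cT,\cdot)}$. The two transition laws are mutually absolutely continuous, so $0<\mathcal H\le1$. For a good tree,
\[
1-\mathcal H(\cT)\ge\frac12(\sqrt{q_1}-\sqrt{q_2})^2\ge\frac{(q_1-q_2)^2}{8q_1}\ge\frac{\beta^2}{16N_+L}\ge\frac{\beta'}{\log n},
\]
with $\beta'=\varepsilon\beta^2/(16N_+)$. Conditioning successively on the trees shows that
\[
\E_1\Big[\BF_{12}^{-1/2}\prod_{k<J}\mathcal H(\cT_k)^{-1}\Big]=\int\sqrt{d\pi_1\,d\pi_2}\le1 .
\]
By Markov's inequality,
\[
\P_1(\BF_{12}\le1,\ \Omega)\le\exp\Big\{-\frac{\beta'(J-1)}{2\log n}\Big\}.
\]
The same bound holds for $\P_2(\BF_{12}\ge1,\ \Omega)$, using $\BF_{12}^{1/2}$. If $J/\log n\to\infty$, the limit superior of the Bayes error is therefore at most the right side of \eqref{eq:omega}. Letting $\varepsilon\to0$ completes the proof. \qed

\end{document}
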